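\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\opt}{\bs{x}^*}
\newcommand{\g}{\bs{g}}
\newcommand{\uu}{\bs{u}}
\newcommand{\vk}{\bs{\upsilon}_k}
\newcommand{\Hk}{\bs{H}_k}
\newcommand{\I}{\bs{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Convergence of Preconditioned SGD\\ from One Scalar Taylor Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods multiply a noisy gradient by a matrix that changes at every iteration.
The main theorem of Carlon, Espath, and Tempone gives a fixed step size with which such an iteration reaches an expected optimality gap $\epsilon$ in $\mathcal{O}(\hat\kappa\,\epsilon^{-1}\log\epsilon^{-1})$ steps, where $\hat\kappa$ is the condition number after preconditioning.
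We prove this theorem, with the same constants, by applying Taylor's formula to one function of one real variable and discarding a square.
The proof needs no change of variables and no auxiliary lemma; in particular, it invokes neither the descent lemma nor the Polyak--{\L}ojasiewicz inequality.
The original statement prints its Hessian bound only at the iterates, although its proof uses the bound everywhere.
We need it on two line segments per iteration, and we show by an example that the literal reading is false.
\end{abstract}

\section{Introduction}

On a smooth, strongly convex objective, stochastic gradient descent (SGD) with a fixed step size reduces the expected optimality gap geometrically until it reaches a level set by the noise.
Both the rate and this level deteriorate with the condition number.
Preconditioning is meant to replace that number by a smaller one.

Carlon, Espath, and Tempone~\cite{CET} derived stochastic versions of BFGS and L-BFGS from a Bayesian model.
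They supported these methods with a convergence theorem~\cite[Theorem~1]{CET} for SGD with a general sequence of positive-definite preconditioners.
That theorem is the subject of this paper.

\subsection{Background}

The standard argument goes back to Polyak~\cite{Polyak}.
The descent lemma bounds the progress of a step in terms of the gradient norm, and the Polyak--{\L}ojasiewicz (PL) inequality converts the gradient norm into the optimality gap.
Karimi, Nutini, and Schmidt~\cite[Theorem~4]{KNS} applied this argument to SGD with gradient estimates of bounded second moment.
Bottou, Curtis, and Nocedal~\cite[Theorem~4.6]{BCN} assumed a bound on the variance instead.
They solved the resulting recursion by subtracting the noise level from both sides, a device that we borrow.
More recently, Karimi, Nutini, and Schmidt~\cite[Appendix~C]{KNS26} revisited SGD under the PL inequality, starting from the one-step bound of Ghadimi and Lan~\cite{GL}.

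With a preconditioner, this argument must first be moved to another metric.
In~\cite{CET}, a separate lemma introduces a new objective and new coordinates at each iteration.
Scott et al.~\cite[Lemma~3.1 and Theorem~3.2]{Scott} worked with a pair of dual norms.
Their preconditioner is fixed, and their noise level exceeds that of~\cite{CET} by a factor of up to two.

Several ideas used here come from deterministic optimization.
Karimireddy, Stich, and Jaggi~\cite{KSJ} analyzed Newton's method by comparing Hessians at different points up to a constant factor.
They remarked that only the segments from an iterate to its successor and to the minimizer matter.
Mishkin et al.~\cite{Mishkin} derived rates for gradient descent from the curvature along the same two segments.
Finally, Goujaud, Dieuleveut, and Taylor~\cite{GDT} describe the general practice of weighting inequalities so that only squares remain.

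\subsection{Contributions}

The shortest route to the theorem that we know from these works establishes four facts before it estimates a step:
the transfer of the problem to the metric of the preconditioner, a quadratic upper bound, a quadratic lower bound, and the PL inequality obtained by minimizing the lower bound.
We replace these four by Taylor's formula for the scalar function
\[
  \varphi(t)=F\big(\x_k+t(\x_{k+1}-\x_k)\big)-r\,F\big(\x_k+t(\opt-\x_k)\big),
\]
where $F$ is the objective, $\opt$ is its minimizer, and $1-r$ is the contraction factor to be proved.
The increment $\varphi(1)-\varphi(0)$ is exactly the new gap minus $1-r$ times the old gap, and the Hessian hypothesis bounds $\varphi''$ directly.
After taking expectations, what remains is the noise term minus a square.

We do not claim a new inequality or a better rate.
The square is the one that also underlies the PL inequality for strongly convex functions.
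The simplification is that one calculation leads from the hypotheses to the recursion, with no intermediate statement and no loss in the constants.

\subsection{Problem formulation}\label{sec:formulation}

Vectors and matrices are set in bold, and $\norm{\cdot}$ is the Euclidean or spectral norm.
Let $F:\R^d\to\R$ be twice differentiable, $L$-smooth, and $\mu$-strongly convex, so that $\mu\I\preceq\nabla^2F\preceq L\I$.
From a given, or square-integrable random, point $\x_0$, preconditioned SGD computes
\begin{equation}\label{eq:psgd}
  \x_{k+1}=\x_k-\eta\,\Hk\vk ,
\end{equation}
where $\Hk$ is a possibly random symmetric positive-definite matrix and $\vk$ is a gradient estimate.
Write $\Delta_k=\E[F(\x_k)]-F(\opt)$.
For constants $\tilde\mu>0$, $\sigma\ge0$, and $0<\hat\mu\le\hat L$, we assume for every $k$ that
\begin{equation}\label{eq:oracle}
  \E[\vk\mid\x_k,\Hk]=\nabla F(\x_k),\qquad
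  \E\norm{\vk-\nabla F(\x_k)}^2\le\sigma^2,\qquad
  \norm{\Hk}\le\tilde\mu^{-1},
\end{equation}
and that
\begin{equation}\label{eq:hess}
  \hat\mu\,\Hk\preceq\Hk\nabla^2F(\x)\,\Hk\preceq\hat L\,\Hk
  \qquad\text{for }\x\in[\x_k,\x_{k+1}]\cup[\x_k,\opt].
\end{equation}
The inequalities in~\eqref{eq:hess} are equivalent to the form $\hat\mu\I\preceq\sqrt{\Hk}\,\nabla^2F(\x)\sqrt{\Hk}\preceq\hat L\I$ used in~\cite{CET}.
The second condition in~\eqref{eq:oracle} holds whenever $\sigma^2$ bounds the trace of the covariance of $\vk$.
All expectations below are finite: $\x_k$ and $\vk$ are square integrable by induction, and $\Hk^{-1}\preceq(L/\hat\mu)\I$ by~\eqref{eq:hess}.

This formulation makes explicit three points that the proof in~\cite{CET} uses but its statement omits.
\begin{enumerate}
\item
The Hessian bound is printed there only for $\x=\x_k$.
The proof takes $\bs w\mapsto F(\sqrt{\Hk}\bs w)$ to be $\hat L$-smooth and $\hat\mu$-strongly convex, which is the bound for all $\x\in\R^d$.
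Condition~\eqref{eq:hess} asks for less than this.
With the bound at $\x_k$ alone, the statement is false (Section~\ref{sec:ex-hess}); Corollary~\ref{cor:point} gives what we can prove in that case.
\item
Unbiasedness is printed conditionally on $\x_k$, but the proof also holds $\Hk$ fixed in the conditional expectation.
This is valid when $\Hk$ is built from earlier samples, as in the methods of~\cite{CET}, and it cannot be dropped (Section~\ref{sec:ex-corr}).
\item
The iteration count is derived there for the largest admissible step size, and no count can be uniform as $\eta\downarrow0$.
We give a count for every admissible $\eta$.
\end{enumerate}

\section{Convergence and cost analysis}

We first prove the theorem of~\cite{CET}.
Then, Corollary~\ref{cor:point} applies it when the Hessian bound is known only at the iterates.

\begin{thm}[Convergence of preconditioned SGD]\label{thm:conv}
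Assume~\eqref{eq:oracle} and~\eqref{eq:hess}.
Let $\epsilon>0$, $\alpha\in(0,1)$, and
\begin{equation}\label{eq:step}
  0<\eta\le\bar\eta:=\min\left\{\frac1{\hat L},\;
  \frac4{\hat L}\left(\frac{\sigma^2}{\hat\mu\tilde\mu(1-\alpha)\epsilon}+2\right)^{-1}\right\}.
\end{equation}
Then $r:=\hat\mu\eta(2-\hat L\eta)$ lies in $[\hat\mu\eta,1]$, and the iterates~\eqref{eq:psgd} satisfy
\begin{equation}\label{eq:rate}
  \Delta_k\le(1-\alpha)\epsilon+(1-r)^k\Delta_0\qquad\text{for all }k\ge0 .
\end{equation}
Hence, $\Delta_k\le\epsilon$ for all
$k\ge k^*:=\big\lceil(\hat\mu\eta)^{-1}\log\max\{1,\Delta_0/(\alpha\epsilon)\}\big\rceil$.
For $\eta=\bar\eta$ and $\hat\kappa=\hat L/\hat\mu$,
\[
  k^*=\mathcal O\big(\hat\kappa\,\epsilon^{-1}\log\epsilon^{-1}\big)\qquad\text{as }\epsilon\downarrow0,
\]
with a constant that depends only on $\sigma^2/(\hat\mu\tilde\mu)$, $\alpha$, and $\Delta_0$.
\end{thm}

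\begin{proof}
Since $\hat\mu\eta\le\hat L\eta\le1$, we have $\hat\mu\eta\le r\le\hat L\eta(2-\hat L\eta)\le1$.
Fix $k$, write $\inner{\bs a,\bs b}_k=\bs a^\top\Hk\bs b$ with norm $\norm{\cdot}_k$, and let $\g=\nabla F(\x_k)$ and $\uu=\Hk^{-1}(\x_k-\opt)$.
By~\eqref{eq:hess}, the function
\[
  \varphi(t)=F(\x_k-t\eta\Hk\vk)-r\,F(\x_k-t\Hk\uu)
\]
has $\varphi''\le\hat L\eta^2\norm{\vk}_k^2-r\hat\mu\norm{\uu}_k^2$ on $[0,1]$.
Taylor's formula therefore gives
\[
  \varphi(1)-\varphi(0)\le\inner{\g,\,r\uu-\eta\vk}_k
  +\frac{\hat L\eta^2}2\norm{\vk}_k^2-\frac{r\hat\mu}2\norm{\uu}_k^2 .
\]
Take expectations.
By~\eqref{eq:oracle}, $\E\inner{\g,\vk}_k=\E\norm{\g}_k^2$ and $\E\norm{\vk}_k^2\le\E\norm{\g}_k^2+\sigma^2/\tilde\mu$.
Because $\eta-\hat L\eta^2/2=r/(2\hat\mu)$, the terms in $\g$ and $\uu$ form a square:
\begin{equation}\label{eq:key}
  \Delta_{k+1}-(1-r)\Delta_k
  \le\frac{\hat L\eta^2\sigma^2}{2\tilde\mu}-\frac r{2\hat\mu}\,\E\norm{\g-\hat\mu\uu}_k^2 .
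\end{equation}
With $\delta=(1-\alpha)\epsilon$, the second bound in~\eqref{eq:step} rearranges to $\hat L\eta^2\sigma^2/(2\tilde\mu)\le r\delta$.
Thus, $\Delta_{k+1}-\delta\le(1-r)(\Delta_k-\delta)$, and~\eqref{eq:rate} follows by induction.
For $k\ge k^*$, the last term of~\eqref{eq:rate} is at most $e^{-\hat\mu\eta k}\Delta_0\le\alpha\epsilon$.
The order of $k^*$ follows from
$(\hat\mu\bar\eta)^{-1}=\hat\kappa\max\{1,\ \tfrac12+\sigma^2/(4\hat\mu\tilde\mu\delta)\}$.
\end{proof}

The step size bound~\eqref{eq:step}, the factor $1-r$, and the noise term in~\eqref{eq:key} are exactly those of~\cite{CET}.
For quadratic $F$, condition~\eqref{eq:hess} coincides with the bound at the iterates.
For general $F$, the bound at the iterates still gives the same order in $\epsilon$.
It even allows the unmodified step size for small $\epsilon$, provided that $\alpha$ is close enough to one.
The comparison of Hessians in the next proof is that of~\cite[Theorem~1(i)]{KSJ}.

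\begin{cor}[Hessian bound at the iterates only]\label{cor:point}
Assume~\eqref{eq:oracle}, assume the inequalities in~\eqref{eq:hess} only for $\x=\x_k$, and let $\kappa=L/\mu$.
\begin{enumerate}
\item[(i)]
Theorem~\ref{thm:conv} holds with $(\hat\mu,\hat L)$ replaced by $(\hat\mu/\kappa,\kappa\hat L)$.
\item[(ii)]
If $1-1/(4\kappa^2)\le\alpha<1$ and $0<\epsilon\le\kappa\sigma^2/(\hat\mu\tilde\mu)$, then every $\eta$ allowed by the unmodified rule~\eqref{eq:step} gives
$\Delta_k\le\epsilon/2+e^{-\hat\mu\eta k/\kappa}\Delta_0$.
For $\eta=\bar\eta$, the gap is at most $\epsilon$ after $\mathcal O(\hat\kappa\,\epsilon^{-1}\log\epsilon^{-1})$ iterations, where the constant now also depends on $\kappa$.
\end{enumerate}
\end{cor}

\begin{proof}
For every $\x$,
\[
  \kappa^{-1}\nabla^2F(\x_k)\preceq\mu\I\preceq\nabla^2F(\x)\preceq L\I\preceq\kappa\nabla^2F(\x_k).
\]
Thus,~\eqref{eq:hess} holds with $(\hat\mu/\kappa,\kappa\hat L)$, which proves~(i).
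For~(ii), let $b=\hat\mu\tilde\mu\epsilon/(\kappa\sigma^2)\in(0,1]$. Then
\[
  \bar\eta\le\frac{4\hat\mu\tilde\mu(1-\alpha)\epsilon}{\hat L\sigma^2}
  \le\frac b{\kappa\hat L}
  \le\frac1{\kappa\hat L}\min\Big\{1,\frac{2b}{1+b}\Big\}.
\]
The right-hand side is the bound~\eqref{eq:step} for $(\hat\mu/\kappa,\kappa\hat L)$ with $1/2$ in place of $\alpha$, so~(i) gives the estimate on $\Delta_k$.
The iteration count follows from the formula for $(\hat\mu\bar\eta)^{-1}$ above.
\end{proof}

\section{Examples}

Three scalar problems, none of which is needed for the proof, show the limits of the statement.
In the first, the one-step bound~\eqref{eq:key} is attained.
The other two justify the reading of the hypotheses in Section~\ref{sec:formulation}.

\subsection{Quadratic problem}

Let $F(x)=x^2/2$ and $H_k=1$, and let the gradient errors be independent and centered with variance $\sigma^2$.
Then $\hat\mu=\hat L=\tilde\mu=1$, $1-r=(1-\eta)^2$, and
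\[
  \Delta_{k+1}=(1-\eta)^2\Delta_k+\eta^2\sigma^2/2 .
\]
Thus,~\eqref{eq:key} is an equality, and $\Delta_k\to\eta\sigma^2/(4-2\eta)$.
If $\sigma^2\ge2(1-\alpha)\epsilon$ and $\eta=\bar\eta$, this limit equals the first term $(1-\alpha)\epsilon$ of~\eqref{eq:rate}.

\subsection{Hessian bound only at the iterates}\label{sec:ex-hess}

Newton's method is known to fail on convex functions whose Hessians at the iterates are unrepresentative; see, for example, Jarre and Toint~\cite{JT}.
The same effect occurs here.
Let
\[
  F(x)=x^2+\cos x-1 ,
\]
so that $1\le F''\le3$, $x^*=0$, and $F(x^*)=0$.
On $2\pi\mathbb Z$, we have $F(x)=x^2$, $F'(x)=2x$, and $F''(x)=1$.

Given any $\epsilon$ and $\alpha$, choose $x_0\in2\pi\mathbb Z$ with $x_0^2>\epsilon$.
Let $H_k=1$ and $\upsilon_k=F'(x_k)+2\pi\xi_k$, where the $\xi_k$ are independent copies of a symmetric variable $\xi\in\{-1,0,1\}$ with
$\sigma^2:=4\pi^2\E\xi^2\le2(1-\alpha)\epsilon$.
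The noiseless case $\xi=0$ is included.
For $\hat\mu=\hat L=\tilde\mu=1$, rule~\eqref{eq:step} gives $\bar\eta=1$, and this step size yields
\[
  x_{k+1}=-x_k-2\pi\xi_k .
\]
All iterates lie in $2\pi\mathbb Z$, so the Hessian bound with $\hat\mu=\hat L=1$ holds at each of them, and~\eqref{eq:oracle} holds as well.
However, $\Delta_k=\E x_k^2=x_0^2+k\sigma^2>\epsilon$ for every $k$.

\subsection{Preconditioner correlated with the noise}\label{sec:ex-corr}

Let $F(x)=x^2/2$, $\upsilon_k=x_k+\xi_k$, and $H_k=2+\xi_k$, where the $\xi_k$ are independent uniform signs.
Then $\E[\upsilon_k\mid x_k]=F'(x_k)$.
All hypotheses other than the first one in~\eqref{eq:oracle} hold with $\hat\mu=\sigma=1$ and $\hat L=\tilde\mu^{-1}=3$.
Since $\E x_{k+1}=(1-2\eta)\E x_k-\eta$, the starting point $x_0=-1/2$ gives $\E x_k=-1/2$ for all $k$.
Hence, $\Delta_k\ge1/8$ for every $k$ and every step size.

\section{Conclusion}

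The convergence theorem of~\cite{CET}, under hypotheses no stronger than those its original proof uses, follows from one scalar Taylor formula and one square.
The preconditioner enters only as an inner product within a single step, so its variation between iterations requires no extra work.
The argument also shows where the curvature matters: it must be bounded above along the step and below along the segment to the minimizer.
As in~\cite[Theorem~1]{CET}, the uniform bounds on $\Hk$ are hypotheses, and verifying them for a particular quasi-Newton update is a separate question.

\end{document}
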